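# Minimax Estimation of Conditional Incremental and Treatment Effects without Exchangeability

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional incremental effects dispense with positivity, but their standard estimators assume that every confounder is measured. We replace this assumption with an instrument that itself acts as an incremental intervention: it multiplies each subject's odds of treatment by an unknown factor. Suppose unmeasured confounders change those odds by at most a factor $\Gamma$. We show that the mean outcome, as a function of the fraction treated, then extends to a bounded analytic function on the ellipse $|t|+|1-t|<(\Gamma+1)/(\Gamma-1)$, and we prove a converse. For every distribution of the instrument, this determines up to logarithms the minimax risk for conditional incremental effects and for the conditional average treatment effect (CATE). A continuous instrument of arbitrarily short range gives the polynomial rate $n^{-1/(2/\omega+d/\gamma)}$, where the effect is $\gamma$-smooth in $d$ covariates and $\omega$ is a harmonic measure. An instrument with $K$ levels leaves an error that is geometrically small in $K$. Finally, when the whole response curve is smooth in the conditioning covariates and $\omega>2\gamma/(2\gamma+d)$, the CATE can be estimated at the same rate as in a randomized trial.

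## 1 Introduction

An incremental intervention multiplies each subject's odds of treatment by a factor $\delta$ (Kennedy, 2019). McClean, Branson and Kennedy (2024) defined conditional versions of the resulting effects. These trace a path from treating no one to treating everyone, and the CATE is the contrast between its ends. Their estimators need exchangeability, which is hard to defend in their application to intensive care admission, because clinicians see more than is recorded. However, the same data contain an instrument, bed availability (Keele et al., 2019), and a change in the number of beds is the example with which McClean et al. motivate incremental interventions. If that description is right, a short stretch of the path has already been carried out as a natural experiment. We ask what this stretch reveals about the rest of the path, including its ends.

Under monotonicity alone, an instrument identifies marginal treatment effects only over the range of propensity scores it produces (Heckman and Vytlacil, 2005). To go further, one can assume a parametric marginal treatment effect (Brinch et al., 2017). One can also settle for bounds under shape restrictions (Mogstad et al., 2018) or a sensitivity model (Olivas-Martinez and Tchetgen Tchetgen, 2026). Another route excludes interaction between the instrument and the confounder in the treatment model. On the additive scale this identifies the average effect (Wang and Tchetgen Tchetgen, 2018), and on the multiplicative scale the effect on the treated (Liu et al., 2025). An incremental instrument is the version on the odds scale. The closest work is Tchetgen Tchetgen (2024), who uses a logistic selection model to interpret the Wald ratio of a binary instrument as an effect among subjects whom the instrument can move.

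The odds scale poses a particular difficulty. Odds ratios are not collapsible, so the data do not reveal the multipliers that the instrument applied. We observe one unknown mixture composed with the inverse of another. Our main finding is that this composition lies in a smoothness class that depends only on the strength of confounding, and that this class is essentially exact.

### 1.1 Contribution and Structure

Section 2 gives the identification results and the smoothness class (Theorem 1). Section 3 proposes an estimator with a double robust style guarantee (Theorem 2) and shows that it is minimax optimal, up to logarithms, for every instrument distribution (Theorem 3). To our knowledge, no minimax rates were previously available in this model. Section 4 gives conditions under which unmeasured confounding does not slow CATE estimation at all (Theorem 4). Section 5 discusses limitations. Proofs are in the appendix.

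Several tools are borrowed. Identification through analyticity is familiar from mixed logit models (Fox et al., 2012). For the stability of analytic continuation on a given domain, see Demanet and Townsend (2019) and Trefethen (2020). Our fixed point argument resembles those of Belinschi and Bercovici (2007) in free probability. The estimator combines minimax linear weights (Donoho, 1994; Hirshberg and Wager, 2021) with the two-stage form of McClean et al.'s I-DR-Learner. The lower bound hides a mixture inside a continuous covariate, as in Robins and Ritov (1997). Section 4 adapts multilevel parametric integration (Heinrich, 2001).

### 1.2 Notation

Let $q(p;\delta)=\delta p/(\delta p+1-p)$. We write $\langle\cdot,\cdot\rangle_\nu$ and $\|\cdot\|_\nu$ for the inner product and norm of $L_2(\nu)$, and $\|\cdot\|_{C^j}$ for the $C^j[0,1]$ norm. We let $T_k(t)$ be the $k$th Chebyshev polynomial evaluated at $2t-1$. The $\gamma$-Hölder norm is the usual one, based on derivatives up to order $\lceil\gamma\rceil-1$. Constants in $\lesssim$ and $\asymp$ depend only on fixed features of the model and estimand, and asymptotic statements are for $n$ sufficiently large.

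## 2 Estimands and Identification Results for an Incremental Instrument

We observe $n$ independent copies of $(X,Z,A,Y)$. The covariates $X$ lie in a unit cube of dimension at least one, $Z$ is an instrument, $A\in\{0,1\}$ is treatment, and $Y\in[0,1]$. The conditioning covariates $V$ are the first $d\ge0$ coordinates of $X$, so $d=0$ gives average effects. Let $Y^0,Y^1\in[0,1]$ be potential outcomes and let $U\in\mathbb R$ be unobserved.

**Assumption 1 (Consistency and exclusion).** $Y=Y^A$.

**Assumption 2 (Instrument).** $Z\perp(U,Y^0,Y^1)\mid X$ and $A\perp(Y^0,Y^1)\mid X,Z,U$.

**Assumption 3 (Incremental instrument).** $\mathbb P(A=1\mid X,Z,U)=\operatorname{expit}\{\kappa(X,Z)+U\}$ for an unknown function $\kappa$ with values in $[-\infty,\infty]$.

**Assumption 4 (Bounded confounding).** $0\le U\le\log\Gamma$ for a known $\Gamma>1$.

Assumptions 3 and 4 are the logit sensitivity model of Rosenbaum (2002). The substantive addition is that the same $U$ applies at every instrument level and is independent of the instrument. The variable $U$ may summarize any number of unmeasured confounders. We do not restrict $\kappa$, the law of $U$ on its range, or the regressions $\mu_a=\mathbb E(Y^a\mid X,U)$. Treatment may be deterministic given $(X,Z)$, although not on account of $U$ alone.

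### 2.1 The Response Curve and Conditional Effects

For each $x$ and $t\in[0,1]$ there is a unique $\kappa_x(t)\in[-\infty,\infty]$ with $\mathbb E[\operatorname{expit}\{\kappa_x(t)+U\}\mid X=x]=t$. This defines the incremental intervention that treats a fraction $t$ of stratum $x$. Its mean outcome is the *response curve*
$$
y_x(t)=\mathbb E\big[\mu_0+(\mu_1-\mu_0)\operatorname{expit}\{\kappa_x(t)+U\}\mid X=x\big].
$$
Let $\pi(x,z)=\mathbb P(A=1\mid X=x,Z=z)$, and let $\nu_x$ be the law of $\pi(x,Z)$ given $X=x$. Assumptions 1–3 give
$$
\mathbb E(Y\mid X,Z)=y_X\{\pi(X,Z)\}. \tag{1}
$$
Thus the curve is observed directly only on the support of $\nu_x$.

Each of our estimands has the form
$$
\tau(v)=\mathbb E(L_{\nu_X}y_X\mid V=v),\qquad L_\nu y=\int (Dy)(p)\,d\nu(p),
$$
with $D$ chosen as follows, for $\delta>0$ and $\delta_u>\delta_l>0$.

| Estimand | $(Dy)(p)$ |
|---|---|
| Conditional incremental effect (CIE) | $y\{q(p;\delta)\}$ |
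| Contrast effect (CICE) | $y\{q(p;\delta_u)\}-y\{q(p;\delta_l)\}$ |
| Derivative effect (CIDE) | $\partial_\delta\, y\{q(p;\delta)\}$ |
| CATE | $y(1)-y(0)$ |

Here an intervention is indexed by the factor $\delta$ by which it multiplies the observable odds of treatment. Without unmeasured confounding $y_x$ is affine, and the first three estimands are those of McClean et al. with covariates $(X,Z)$.

**Proposition 1.** *Under Assumptions 1–3, $y_x$ is identified on all of $[0,1]$ for almost every $x$ at which the support of $\nu_x$ has an accumulation point in $(0,1)$.*

Proposition 1 needs no bound on confounding, but it does not say how accurately $y_x$ can be estimated. For that we need smoothness that is uniform over the law of $U$.

### 2.2 Smoothness of the Response Curve

Define
$$
c=\frac{\Gamma+1}{\Gamma-1},\qquad \rho=\frac{\sqrt\Gamma+1}{\sqrt\Gamma-1},\qquad \mathcal E=\{t\in\mathbb C:|t|+|1-t|<c\}.
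$$
Let $\mathcal H$ be the Hilbert space of real series $g=\sum_k a_kT_k$ with $\|g\|_{\mathcal H}^2=\sum_k\rho^{2k}a_k^2<\infty$.

**Theorem 1.** *Consider models satisfying Assumptions 1–4.*

*(a) Every $y_x$ extends analytically to $\mathcal E$, where $|y_x(t)|\le1+\sqrt2\,|t|$. In particular, $\|y_x\|_{\mathcal H}\lesssim1$.*

*(b) Every non-real boundary point of $\mathcal E$ is a singularity of some response curve with binary $U$.*

*(c) There is a $c_0>0$, depending only on $\Gamma$, with the following property. If $g=\sum_ka_kT_k$ satisfies*
$$
|a_k|\le c_0K^{-5}e^{-k/K}\rho^{-k}\quad\text{for all }k \tag{2}
$$
*for some $K\ge1$, then $\frac12+g$ is an average of response curves with binary $U$.*

Part (a) turns a sensitivity parameter into a smoothness class. It implies that a polynomial of degree $k$ approximates the response curve with error $O(\rho^{-k})$, where $1/\rho\approx0.17$ when $\Gamma=2$. Part (c) says that, after averaging over covariates, the model implies almost nothing beyond (a).

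## 3 Estimating conditional effects

Let $\mathcal N$ be any nonempty set of distributions on $[0,1]$, describing the possible $\nu_x$. The difficulty of extrapolation is measured by
$$
\Omega(\varepsilon)=\sup_{\nu\in\mathcal N}\ \sup\big\{L_\nu g:\ \|g\|_{\mathcal H}^2+\varepsilon^{-2}\|g\|_\nu^2\le1\big\}.
$$
We exclude the trivial case $\Omega\equiv0$. Then $\Omega$ is positive, bounded and nondecreasing, and $\Omega(\varepsilon)/\varepsilon$ is nonincreasing. In particular, $\Omega$ is continuous.

### 3.1 The Extrapolation-Learner

For $\nu\in\mathcal N$ and $\varepsilon>0$, let $w_{\nu,\varepsilon}\in\mathcal H$ be the unique solution of the ridge equation
$$
\langle w,g\rangle_\nu+\varepsilon^2\langle w,g\rangle_{\mathcal H}=L_\nu g\quad\text{for all }g\in\mathcal H. \tag{3}
$$
Write $f_x$ for the law of $Z$ given $X=x$.

**Algorithm 1 (Extrapolation-Learner).** The inputs are a training sample, an independent estimation sample of size $n$, and tuning parameters $\varepsilon$ and $h$.

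1. From the training sample, construct $\hat\pi\in[0,1]$, $\hat f_x$ and $\hat y_x\in\mathcal H$. Let $\hat\nu_x$ be the law of $\hat\pi(x,Z)$ under $\hat f_x$, and set $\hat w_x=w_{\hat\nu_x,\varepsilon}$.
2. In the estimation sample, with $\hat\pi=\hat\pi(X,Z)$, compute
$$
\hat\xi=(D\hat y_X)(\hat\pi)+(D\hat y_X)'(\hat\pi)(A-\hat\pi)+\hat w_X(\hat\pi)\big\{Y-\hat y_X(\hat\pi)-\hat y_X'(\hat\pi)(A-\hat\pi)\big\}.
$$
3. Obtain $\hat\tau(v)$ by local polynomial regression of $\hat\xi$ on $V$ with bandwidth $h$, as specified in Appendix B. If $d=0$, use the sample mean.

Let $\mathcal P$ be the set of laws that satisfy Assumptions 1–4 and three further conditions: $\nu_x\in\mathcal N$ for all $x$, $V$ has a density between $1/2$ and $2$, and $\tau$ has $\gamma$-Hölder norm at most a fixed constant $M\ge1$.

**Theorem 2.** *Let the true law belong to $\mathcal P$, and condition on the training sample. Write $e_x=y_x-\hat y_x$. Suppose that, for all $(x,z)$:*

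*(a) $\hat\nu_x\in\mathcal N$ and $\|\hat y_x\|_{\mathcal H}\lesssim1$;*

*(b) $|\hat\pi-\pi|+|df_x/d\hat f_x-1|\le\alpha\le1$;*

*(c) $|e_x(\hat\pi)|+|e_x'(\hat\pi)|\le\beta$ and $|(De_x)(\hat\pi)|+|(De_x)'(\hat\pi)|\le\beta^*$.*

*If $h\lesssim1$ and $(nh^d)^{-1/2}+\alpha(\alpha+\beta)\le\varepsilon\le1$, then*
$$
\mathbb E|\hat\tau(v)-\tau(v)|\lesssim h^\gamma+\Omega(\varepsilon)+\alpha\beta^*.
$$
*The first term is absent when $d=0$, and the last is absent for the CATE.*

Nuisance errors enter only at second order. As for the I-DR-Learner, this includes the squared propensity error. When $\pi$ and $f$ are known, we can take $\hat y=0$, and the pseudo-outcome is simply $w_{\nu_X,\varepsilon}(\pi)Y$.

**Remark 1.** The guarantee is stable under small failures of Assumption 3. Suppose the treatment probability differs from $\operatorname{expit}(\kappa+U)$ by at most $\eta$ in mean absolute value, given $(X,Z)$. Since $y_x'$ is a weighted average of $\mu_1-\mu_0$, we have $|y_x'|\le1$, and (1) fails by at most $2\eta$. With known $\pi$ and $f$, this adds at most $2\eta\,\Omega(\varepsilon)/\varepsilon$ to the bias of the pseudo-outcome, by (7) in the appendix. So the bound for the CATE continues to hold whenever $\varepsilon\ge\eta$.

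### 3.2 Minimax Optimality

Fix $v$ and let $\mathcal R_n=\inf_{\hat\tau}\sup_{\mathcal P}\mathbb E|\hat\tau-\tau(v)|$, where estimators may use the true $\pi$ and $f$.

**Theorem 3.** *For each of the four estimands and every $\mathcal N$, let $r_n$ be the unique positive solution of $r=\Omega\big(n^{-1/2}r^{-d/(2\gamma)}\big)$. Then*
$$
r_n(\log n)^{-5}\lesssim\mathcal R_n\lesssim r_n.
$$

The lower bound holds a fortiori when $\pi$ and $f$ are unknown, and Theorem 2 gives conditions under which estimating them leaves the upper bound unchanged. Positivity plays no role for the three incremental effects: adding distributions on $\{0,1\}$ to $\mathcal N$ changes $\Omega(\varepsilon)$ by at most $\varepsilon$.

### 3.3 Continuous and Discrete Instruments

Let $I=[a,b]\subset(0,1)$ with $a<b$. Let $\omega(t)$ be the harmonic measure of $I$: the continuous function that equals one on $I$, equals zero on $\partial\mathcal E$, and is harmonic in between. Define $(t_-,t_+)$ as

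- $(q(a;\delta),q(b;\delta))$ for the CIE and CIDE;
- $(q(a;\delta_l),q(b;\delta_u))$ for the CICE;
- $(0,1)$ for the CATE.

Set $\omega=\min\{\omega(t_-),\omega(t_+)\}\in(0,1]$.

**Corollary 1.** *Suppose the members of $\mathcal N$ are supported on $I$, with densities between two fixed positive constants. Then, for small $\varepsilon$,*
$$
\varepsilon^\omega\log^{-2}(1/\varepsilon)\lesssim\Omega(\varepsilon)\lesssim\varepsilon^\omega\log^3(1/\varepsilon).
$$
*Consequently $\mathcal R_n$ equals $n^{-1/(2/\omega+d/\gamma)}$ up to logarithmic factors.*

Thus any continuous instrument of this kind gives a polynomial rate for the CATE, whatever its range and whatever the value of $\Gamma$. If $I$ has length $\ell$ and center $1/2$, comparing $\mathcal E$ with the inscribed and circumscribed ellipses with foci $a$ and $b$ gives, for the CATE,
$$
1-\frac{\operatorname{arccosh}(1/\ell)}{\operatorname{arcsinh}(\sqrt{c^2-1}/\ell)}\le\omega\le1-\frac{\operatorname{arccosh}(1/\ell)}{\operatorname{arccosh}(c/\ell)}.
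$$
For $\Gamma=2$, this yields $\omega\in[0.458,0.469]$ when $I=[0.25,0.75]$, and $\omega\in[0.649,0.653]$ when $I=[0.1,0.9]$.

For discrete instruments, let $\phi$ map $\mathcal E$ conformally onto the unit disk, with $\phi$ real on the real axis.

**Corollary 2.** *Let $\mathcal N=\{\nu\}$, where $\nu$ has exactly $K$ support points $t_1,\dots,t_K$. Put*
$$
B(t)=\prod_{j=1}^K\frac{\phi(t)-\phi(t_j)}{1-\phi(t)\phi(t_j)},\qquad B^*=|B(0)|+|B(1)|.
$$
*For the CATE, $\mathcal R_n\gtrsim K^{-5}B^*$ for all $n$, and $\limsup_n\mathcal R_n\lesssim B^*$. The constants do not depend on $K$ or $\nu$.*

On $[0,1]$, each factor of $B$ has modulus at most some $\theta(\Gamma)<1$. So the irreducible error decays geometrically in the number of levels, even if new levels do not widen the range of the instrument.

## 4 Understanding effect heterogeneity at the oracle rate

So far only $\tau$ was assumed smooth in $v$. The costs of smoothing and extrapolating then compound. They separate when the whole response curve is smooth in $v$.

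**Assumption 5.** For every bounded linear functional $F$ on $\mathcal H$, the function $v\mapsto\mathbb E(Fy_X\mid V=v)$ has $\gamma$-Hölder norm at most $M\|F\|$.

The proof of Theorem 1(a) shows that $(\mu_0,\mu_1)\mapsto y_x$ is a bounded linear map from the supremum norm to $\mathcal H$. So Assumption 5 holds for some $M$ if, for example, $X=(V,W)$, $(W,U)\perp V$, and each $\mu_a$ is $\gamma$-Hölder in $v$ uniformly in $(w,u)$.

Take the CATE as the estimand, $\mathcal N$ as in Corollary 1, and $\pi$ and $f$ known.

**Algorithm 2 (Multilevel Extrapolation-Learner).** Fix $\nu_0\in\mathcal N$. Let $\varepsilon_j=2^{-j}$ for $0\le j\le J=\lfloor\frac12\log_2n\rfloor$.

1. Set $\xi_{-1}=0$ and $\xi_j=w_{\nu_0,\varepsilon_j}(\pi)\,\frac{d\nu_0}{d\nu_X}(\pi)\,Y$.
2. For each $j$, regress $\xi_j-\xi_{j-1}$ on $V$ by local polynomials with bandwidth $h_j=(n\varepsilon_j^2)^{-1/(2\gamma+d)}$.
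3. Add the $J+1$ fits.

**Theorem 4.** *Let $d\ge1$ and $V\ne X$. Over the laws in $\mathcal P$ that satisfy Assumption 5, the minimax risk for the CATE is*
$$
n^{-\gamma/(2\gamma+d)}+n^{-\omega/2}
$$
*up to logarithmic factors. If $\omega>2\gamma/(2\gamma+d)$, it is of exact order $n^{-\gamma/(2\gamma+d)}$. Algorithm 2 attains both bounds.*

The rate $n^{-\gamma/(2\gamma+d)}$ is that of an oracle who observes $Y^1-Y^0$. For example, it is attained for Lipschitz effects of two covariates when $\Gamma=2$ and $I=[0.1,0.9]$. The reason is that the later corrections $\xi_j-\xi_{j-1}$ are noisy but have small means, so they can be smoothed heavily.

## 5 Discussion

We showed that an incremental instrument of unknown strength can replace exchangeability for conditional incremental effects and the CATE. We also determined the statistical price of the replacement.

The results have three limitations. First, Assumption 3 is substantive, and by Remark 1 a violation of size $\eta$ can contribute an error of order $\Omega(\eta)$. Second, $\omega$ is small when confounding is strong or the instrument's range is short. Theorem 3 shows that no estimator avoids this over $\mathcal P$. Third, the lower bound uses a continuous covariate on which the latent structure may depend arbitrarily. With finitely many strata, or with smoothness in every covariate, the upper bounds remain valid, but we do not claim they are sharp.

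## A Proofs for results in Section 2

The substitution $t=\frac12+\frac14(u+u^{-1})$ gives $T_k(t)=(u^k+u^{-k})/2$. Since $c=(\rho+\rho^{-1})/2$, it maps the circle $|u|=\rho$ onto $\partial\mathcal E$. For $g$ analytic on $\mathcal E$ and real on $[0,1]$, let $N(g)^2$ be the limit as $r\uparrow\rho$ of the average of $|g|^2$ over $|u|=r$. Parseval's identity gives $N(g)^2=a_0^2+\frac14\sum_{k\ge1}a_k^2(\rho^{2k}+\rho^{-2k})$. Hence
$$
N(g)\le\|g\|_{\mathcal H}\le2N(g)\le2\sup_{\mathcal E}|g|. \tag{4}
$$
Derivatives of $T_k$ on $[0,1]$ grow polynomially in $k$, so also $\|Dg\|_{C^2}\lesssim\|g\|_{C^3}\lesssim\|g\|_{\mathcal H}$.

**Proof of Proposition 1.** Fix $x$. On the strip $|\operatorname{Im}\kappa|<\pi/2$ we have $|\operatorname{expit}(\kappa+U)|\le1$. So the treated fraction and the mean outcome are analytic in $\kappa$ there. The treated fraction has positive derivative on $\mathbb R$ and maps $\mathbb R$ onto $(0,1)$. Thus $y_x$ is real analytic on $(0,1)$, and it is continuous on $[0,1]$ by dominated convergence. By (1), two models with the same observed law have curves that agree on the support of $\nu_x$, for almost every $x$. The identity theorem completes the proof. ∎

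**Proof of Theorem 1(a).** All expectations are conditional on $X=x$. Put
$$
S=c-(c+1)e^{-U}\in[-1,1],\qquad s=\{c+(c+1)e^\kappa\}^{-1}\in[0,1/c].
$$
Direct substitution gives
$$
\operatorname{expit}(\kappa+U)=\frac{1-cs}{1-Ss}.
$$
For complex $|s|<1$, let $G(s)=\mathbb E(1-Ss)^{-1}$. Since $\operatorname{Re}G>1/2$, the analytic function $\eta=1-1/G$ satisfies $|\eta|<1$. The equation $t=(1-cs)G(s)$, which defines $\kappa_x(t)$, is equivalent to
$$
s=\frac{1-t+t\,\eta(s)}{c}.
$$
For $t\in\mathcal E$, the right side has modulus at most $(|1-t|+|t|)/c<1$. By Rouché's theorem on circles of radius near one, the equation has exactly one root $s(t)$ in the unit disk, and the root is simple. So $s(t)$ is analytic on $\mathcal E$ by the implicit function theorem. By uniqueness, it is the root in $[0,1/c]$ when $t\in[0,1]$. Therefore
$$
y_x(t)=\mathbb E\mu_0+\mathbb E\Big[(\mu_1-\mu_0)\frac{1-cs(t)}{1-Ss(t)}\Big]
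$$
is the required extension.

The points $1-Ss$ lie on the segment from $1-s$ to $1+s$. Because $\operatorname{Re}\{(1+s)\overline{(1-s)}\}=1-|s|^2>0$, this segment lies in a sector with vertex zero and opening less than $\pi/2$. Its reciprocal lies in a sector with the same opening. Projecting onto the bisector gives $\mathbb E|1-Ss|^{-1}\le\sqrt2\,|G(s)|$. Hence
$$
|y_x(t)|\le1+\sqrt2\,|1-cs(t)|\,|G(s(t))|=1+\sqrt2\,|t|.
$$
The norm bound follows from (4). ∎

**Proof of Theorem 1(b).** Under *type* $m\in(0,1)$, let $U=\log\Gamma$ with probability $m$, and $U=0$ otherwise. Let $A_t$ denote treatment under the intervention that treats a fraction $t$, and let $C(t,m)=\mathbb P_m(A_t=1,U=\log\Gamma)$. This is a cell of the two-by-two table with margins $t$ and $m$ and odds ratio $\Gamma$, that is, the copula of Plackett (1965). Write $\bar t=2t-1$ and $\bar m=2m-1$. Solving $C(1-t-m+C)=\Gamma(t-C)(m-C)$ gives
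$$
C(t,m)=\tfrac14\big(c+1+\bar t+\bar m-\sqrt\Lambda\big),\qquad \Lambda=\bar t^2+\bar m^2-2c\,\bar t\bar m+c^2-1. \tag{5}
$$
With $\mu_0=0$ and $\mu_1=1(U=\log\Gamma)$, the response curve is $C(\cdot,m)$. It has branch points at the simple zeros of $\Lambda$, which are
$$
\bar t=c\bar m\pm i\sqrt{(c^2-1)(1-\bar m^2)}.
$$
As $m$ varies, these points trace the non-real part of $\partial\mathcal E$. ∎

Theorem 1(c) follows from the next lemma by taking $\mu_a=\frac12+u_a$ and $c_0$ small.

**Lemma 1.** *Suppose $g$ satisfies (2) for some $c_0>0$. There are measurable functions $u_a(m,U)$, with $|u_a|\lesssim c_0$ uniformly in $K$, such that for all $t\in[0,1]$,*
$$
\int_0^1\mathbb E_m(A_tu_1)\,dm=t\,g(t),\qquad \int_0^1\mathbb E_m\{(1-A_t)u_0\}\,dm=(1-t)g(t).
$$

*Proof.* We first diagonalize the density of $C$. We have $\Lambda=(c-\bar t\bar m)^2-(1-\bar t^2)(1-\bar m^2)\ge(c-1)^2$ on $[0,1]^2$, so $C$ is smooth there. Differentiating (5),
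$$
\partial_t\partial_mC=\frac{(c^2-1)(c-\bar t\bar m)}{\Lambda^{3/2}}=\frac1\pi\int_0^\pi\frac{(c^2-1)\,d\varphi}{\big(c-\bar t\bar m-\sqrt{1-\bar t^2}\sqrt{1-\bar m^2}\cos\varphi\big)^2}.
$$
Expand $(c^2-1)(c-s)^{-2}=\sum_j(2j+1)\lambda_jP_j(s)$ in Legendre polynomials on $[-1,1]$. The classical product formula says that the average of $P_j(\bar t\bar m+\sqrt{1-\bar t^2}\sqrt{1-\bar m^2}\cos\varphi)$ over $\varphi\in[0,\pi]$ is $P_j(\bar t)P_j(\bar m)$. By orthogonality,
$$
\int_0^1\partial_t\partial_mC(t,m)\,P_j(\bar m)\,dm=\lambda_jP_j(\bar t). \tag{6}
$$
Rodrigues' formula and $j$ integrations by parts give
$$
\lambda_j=\frac{(c^2-1)(j+1)}2\int_{-1}^1\Big\{\frac{1-s^2}{2(c-s)}\Big\}^j\frac{ds}{(c-s)^2}.
$$
The smooth function in braces has maximum $1/\rho$, attained at the interior point $s=1/\rho$. Integrating over a neighborhood of width of order $(j+1)^{-1/2}$ shows that $\lambda_j\gtrsim(j+1)^{1/2}\rho^{-j}$.

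Next write $\{tg(t)\}'=\sum_jb_jP_j(\bar t)$. Since $tT_k=T_k/2+(T_{k+1}+T_{|k-1|})/4$, the Chebyshev coefficients of $tg(t)$ satisfy (2) up to a constant factor. Terms with $k\le j$ do not contribute to $b_j$, and $|T_k'|\le2k^2$ on $[0,1]$. The Cauchy–Schwarz inequality therefore gives
$$
|b_j|\lesssim c_0K^{-5}(j+1)^{5/2}e^{-j/K}\rho^{-j}.
$$
Define $\Phi(m)=\sum_j(b_j/\lambda_j)P_j(\bar m)$. Since $|P_j|\le1$ and $|P_j'|\le j^2$ on $[-1,1]$,
$$
\|\Phi\|_{C^1}\lesssim c_0K^{-5}\sum_j(j+1)^4e^{-j/K}\lesssim c_0.
$$
By (6), $\{tg(t)\}'=\int_0^1\partial_t\partial_mC\,\Phi\,dm$. Integrate in $t$ from zero and then by parts in $m$, using $C(0,m)=C(t,0)=0$ and $C(t,1)=t$. This gives
$$
t\,g(t)=t\,\Phi(1)-\int_0^1C(t,m)\Phi'(m)\,dm.
$$
So $u_1=\Phi(1)-\Phi'(m)1(U=\log\Gamma)$ works.

Finally, $\mathbb P_m(A_t=0,U=0)=C(1-t,1-m)$. The function $g(1-t)$ also satisfies (2). If $\tilde\Phi$ is constructed from it in the same way, then $u_0=\tilde\Phi(1)-\tilde\Phi'(1-m)1(U=0)$ works. ∎

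## B Proofs for results in Section 3

Our local polynomial estimator has degree $\lceil\gamma\rceil-1$ and uses the window $\|V_i-v\|_\infty\le h$. It returns zero if its Gram matrix, formed from monomials in $(V_i-v)/h$ and divided by $nh^d$, has an eigenvalue below a small fixed constant.

**Lemma 2.** *Suppose $\mathbb E(\xi^2\mid V)\le S^2$ and $|\mathbb E(\xi\mid V)-m(V)|\le B_0$, where $m$ has $\gamma$-Hölder norm at most $M_0$. If $h\lesssim1$ and $nh^d\ge1$, then*
$$
\mathbb E|\hat m(v)-m(v)|\lesssim M_0h^\gamma+B_0+(S+M_0)(nh^d)^{-1/2}.
$$

*Proof.* The expected Gram matrix has eigenvalues bounded below, and its entries have variance $O\{(nh^d)^{-1}\}$. By Chebyshev's inequality, the estimator is set to zero with probability $O\{(nh^d)^{-1}\}$, at a loss of at most $M_0$. Otherwise it equals $\sum_iW_i\xi_i$. The weights depend only on the $V_i$, reproduce polynomials, and satisfy $|W_i|\lesssim1(\|V_i-v\|_\infty\le h)/(nh^d)$. Thus $\mathbb E\sum_i|W_i|\lesssim1$ and $\mathbb E\sum_iW_i^2\lesssim(nh^d)^{-1}$. Taylor's theorem and the conditional variance bound give the result. ∎

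**Proof of Theorem 2.** By (3), $w=w_{\nu,\varepsilon}$ is the Riesz representer of $L_\nu$ for the squared norm $\|g\|_\nu^2+\varepsilon^2\|g\|_{\mathcal H}^2$. Hence $\|w\|_\nu^2+\varepsilon^2\|w\|_{\mathcal H}^2\le\Omega(\varepsilon)^2/\varepsilon^2$. Using (3) again,
$$
\|w\|_\nu\le W:=\Omega(\varepsilon)/\varepsilon,\qquad |\langle w,g\rangle_\nu-L_\nu g|\le\Omega(\varepsilon)\|g\|_{\mathcal H}. \tag{7}
$$
Note that $W\ge\Omega(1)>0$.

Fix $x$, drop it from the notation, and let $\Delta=\pi-\hat\pi$. By (1) and Taylor expansions of $y$ and $Dy$ about $\hat\pi$,
$$
\mathbb E(\hat\xi\mid x,z)-(Dy)(\pi)=(\hat we-De)(\hat\pi)+\{\hat we'-(De)'\}(\hat\pi)\,\Delta+O\big[\{1+|\hat w(\hat\pi)|\}\Delta^2\big].
$$
We integrate this against $f$. The integral of the first term against $\hat f$ is $\langle\hat w,e\rangle_{\hat\nu}-L_{\hat\nu}e$, which is $O\{\Omega(\varepsilon)\}$ by (7) and Theorem 1(a). Replacing $\hat f$ by $f$ changes it by at most $\alpha(W\beta+\beta^*)$. The other two terms contribute $O\{\alpha(W\beta+\beta^*)+W\alpha^2\}$. Since $\alpha(\alpha+\beta)\le\varepsilon$,
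$$
|\mathbb E(\hat\xi\mid X)-L_{\nu_X}y_X|\lesssim\Omega(\varepsilon)+\alpha\beta^*.
$$
For the CATE, $De$ is constant, so the terms involving $\beta^*$ vanish.

Also $\mathbb E(\hat\xi^2\mid X)\lesssim W^2$ and $W(nh^d)^{-1/2}\le\Omega(\varepsilon)$. Lemma 2 completes the proof. When $d=0$, use the variance of a sample mean instead. ∎

For the lower bounds, observe that
$$
L_\nu g=\int g\,d\sigma\ \text{ for the CIE},\qquad L_\nu g=\int g'\,d\sigma\ \text{ otherwise}, \tag{8}
$$
for a nonnegative measure $\sigma$ of bounded mass:

- For the CIE, $\sigma$ is the law of $q(p;\delta)$ under $\nu$.
- For the CIDE, it is that law weighted by $\partial_\delta q(p;\delta)$.
- For the CICE, it has density $\nu\{p:q(p;\delta_l)<t<q(p;\delta_u)\}$.
- For the CATE, it is Lebesgue measure on $[0,1]$.

**Lemma 3.** *Let $\nu\in\mathcal N$, and let $g$ satisfy (2) with $c_0$ sufficiently small. Let $\psi:[0,1]^d\to[0,1]$ satisfy $\psi(v)=1$. If $(L_\nu g)\psi$ has Hölder norm at most $1/2$ and $n\|g\|_\nu^2\int\psi^2\le1/16$, then $\mathcal R_n\ge|L_\nu g|/4$.*

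*Proof.* Write $L=L_\nu$. We may assume $\sigma\neq0$.

We first arrange that all types have the same value of the estimand. With $u_a$ from Lemma 1, let $g_m(t)=\mathbb E_m\{A_tu_1+(1-A_t)u_0\}$. Then $\int g_m\,dm=g$ and $\|g_m\|_{C^1}\lesssim c_0$. By (8), the number $k_m=L(g-g_m)/\sigma([0,1])$ satisfies $|k_m|\lesssim c_0$ and $\int k_m\,dm=0$. For the CIE, add $k_m$ to both $u_0$ and $u_1$, which adds $k_m$ to $g_m$. For the other estimands, add it to $u_1$ only, which adds $k_mt$ to $g_m$. The identities of Lemma 1 still hold, and now $Lg_m=Lg$ for every $m$. For small $c_0$, we also have $|u_a|\le1/2$.

Let $X$ be uniform, and let $Z\sim\nu$ independently. Split the last coordinate of $X$ into $N$ equal intervals, and assign them independent uniform types. Write $m(X)$ for the type at $X$. Draw $U$ according to this type, and choose $\kappa$ so that $\pi(x,z)=z$. Let $Y^a$ be Bernoulli with mean
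$$
\tfrac12+\psi(V)\,u_a\{m(X),U\},
$$
independently of $(Z,A)$ given $(X,U)$. For every assignment of types, the resulting law has $\tau=L(\tfrac12)+(Lg)\psi$ and belongs to $\mathcal P$. Setting $u_a=0$ gives a null law $P_0\in\mathcal P$ with $\tau=L(\tfrac12)$. All these laws share the same $\pi$ and $f$.

If the $n$ observations fall in distinct intervals, their types are independent. By Lemma 1, on this event the mixture over assignments agrees with $\bar P^n$, where under $\bar P$
$$
A\mid X,Z\sim\text{Bernoulli}(Z),\qquad Y\mid X,Z,A\sim\text{Bernoulli}\{\tfrac12+\psi(V)g(Z)\}.
$$
So the mixture is within $n^2/N$ of $\bar P^n$ in total variation. Moreover,
$$
\chi^2(\bar P^n,P_0^n)=\Big(1+4\|g\|_\nu^2\int\psi^2\Big)^n-1\le e^{1/4}-1.
$$
For large $N$, the mixture is therefore within $1/2$ of $P_0^n$ in total variation. The two values of $\tau(v)$ differ by $|Lg|$, so Le Cam's inequality gives $\mathcal R_n\ge|Lg|/4$. ∎

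**Proof of Theorem 3.** Let $h=r_n^{1/\gamma}$ and $\varepsilon=(nh^d)^{-1/2}$, so that $\Omega(\varepsilon)=r_n$. Since $\Omega$ is bounded, $h\lesssim1$ and $\varepsilon\gtrsim n^{-1/2}$. If $\varepsilon>1$, then $r_n\ge\Omega(1)$ and hence $\varepsilon\lesssim n^{-1/2}$, which is impossible for large $n$. So $\varepsilon\le1$ and $r_n\ge\Omega(1)\varepsilon\gtrsim n^{-1/2}$. The upper bound is Theorem 2 with $\alpha=0$ and $\hat y=0$.

For the lower bound, choose $\nu\in\mathcal N$ and $g_0$ with $\|g_0\|_{\mathcal H}\le1$, $\|g_0\|_\nu\le\varepsilon$ and $r_n/2\le L_\nu g_0\le r_n$. Let $g_1$ be its Chebyshev truncation at degree $K=\lceil2\log n/\log\rho\rceil$. Then $\|g_0-g_1\|_{C^1}=o(1/n)$, so $\|g_1\|_\nu\le2\varepsilon$ and $L_\nu g_1\asymp r_n$.

For a small constant $c_1>0$, the function $g=c_1K^{-5}g_1$ satisfies (2). Let $\psi$ be a smooth bump of width $h$ at $v$, or $\psi\equiv1$ if $d=0$. The Hölder norm of $(L_\nu g)\psi$ is $O(c_1)$, and $n\|g\|_\nu^2\int\psi^2\lesssim c_1^2n\varepsilon^2h^d=c_1^2$. Lemma 3 gives $\mathcal R_n\gtrsim K^{-5}r_n$. ∎

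**Proof of Corollary 1.** Let $\zeta$ map $\mathcal E\setminus I$ conformally onto an annulus $1<|\zeta|<R$, with $I$ corresponding to the inner circle and $\zeta(1)>0$. This map is unique, so it commutes with conjugation. Thus $\zeta$ is real on the real axis, and by injectivity $|\zeta|$ increases there away from $I$. We have $\omega(t)=1-\log|\zeta(t)|/\log R$ off $I$, and hence $\omega(t)\ge\omega$ on $[t_-,t_+]$. From the descriptions after (8), $\sigma$ is supported on $[t_-,t_+]$ and gives mass $\gtrsim s^2$ to the $s$-neighborhood of each endpoint, for small $s$.

*Upper bound.* Let $\|g\|_{\mathcal H}\le1$ and $\|g\|_\nu\le\varepsilon$. Truncate at degree $K\asymp\log(1/\varepsilon)$ to obtain $g_1$ with $\|g-g_1\|_{C^1}\le\varepsilon$. A polynomial of degree $K$ satisfies Nikolskii's inequality $\sup_I|g_1|\lesssim K\|g_1\|_\nu$ and Markov's inequality $\sup_I|g_1'|\lesssim K^2\sup_I|g_1|$. So $g_1$ and $g_1'$ are $O(K^3\varepsilon)$ on $I$. They are $O(K^3)$ on $\mathcal E$, because $|T_k|\le\rho^k$ and $|T_k'|\le2k^2\rho^k$ there. The maximum principle for the subharmonic functions $\log|g_1|$ and $\log|g_1'|$ gives
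$$
|g_1(t)|+|g_1'(t)|\lesssim K^3\varepsilon^{\omega(t)}.
$$
Now (8) yields $|L_\nu g|\lesssim K^3\varepsilon^\omega$.

*Lower bound.* If $\omega=1$, use $\Omega(\varepsilon)\ge\Omega(1)\varepsilon$. Otherwise, let $k$ be the smallest even integer with $R^{-k}\le\varepsilon$, and put $g_k=R^{-k}(\zeta^k+\zeta^{-k})$. Its imaginary part tends to zero at $I$, so by Schwarz reflection it is analytic on all of $\mathcal E$. It is bounded by $2$ on $\mathcal E$ and by $2\varepsilon$ on $I$, and it is positive on $[0,1]\setminus I$. Within distance $1/k$ of the endpoint $t_\pm$ that attains $\omega$, we have $g_k\gtrsim R^{-k\omega}\asymp\varepsilon^\omega$. Therefore, for constants $c_2,c_3>0$,
$$
\int g_k\,d\sigma\ge c_2k^{-2}\varepsilon^\omega-c_3\varepsilon\gtrsim k^{-2}\varepsilon^\omega.
$$
Take $g=g_k$ for the CIE and $g(t)=\int_a^tg_k$ otherwise. Then $\|g\|_{\mathcal H}\lesssim1$ by (4), $\|g\|_\nu\le2\varepsilon$, and $L_\nu g=\int g_k\,d\sigma$. This proves the lower bound on $\Omega$.

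Solving $r=(n^{-1/2}r^{-d/(2\gamma)})^\omega$ and applying Theorem 3 gives the stated rate. ∎

**Proof of Corollary 2.** Taking $g\propto T_1$ bounds $\Omega(1)$ below uniformly in $\nu$. So the constant in the upper bound of Theorem 3 does not depend on $\nu$. The equation for $r_n$ gives $\limsup_n r_n\le\Omega(0+)$.

By weak compactness, $\Omega(0+)=g(1)-g(0)$ for some $g$ that has $\|g\|_{\mathcal H}\le1$ and vanishes at every $t_j$. Then $g/B$ is analytic on $\mathcal E$. Since $|B|\to1$ uniformly at $\partial\mathcal E$, (4) gives $\|g/B\|_{\mathcal H}\le2$. Hence $|g|\lesssim|B|$ on $[0,1]$, and $\Omega(0+)\lesssim B^*$.

For the lower bound, $\phi$ extends analytically past the analytic curve $\partial\mathcal E$, and $\phi([0,1])$ is a compact subset of the disk. So all factors of $B$ are analytic on a fixed neighborhood of $\overline{\mathcal E}$, with uniformly bounded derivatives. Let $K'$ be a sufficiently large constant multiple of $K$. On the ellipse $|u|=\rho e^{1/K'}$, each factor has modulus $1+O(1/K)$, so $|B|\lesssim1$ there.

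By Cauchy's estimate, the Chebyshev coefficients of $tB(t)$ and $(1-t)B(t)$ are $O(e^{-k/K'}\rho^{-k})$. Multiplying either function by $c_1K^{-5}$, with $c_1$ small, gives a $g$ that satisfies (2) with $K'$ in place of $K$ and has $\|g\|_\nu=0$. The two choices give $|L_\nu g|=c_1K^{-5}|B(1)|$ and $c_1K^{-5}|B(0)|$. Apply Lemma 3 with $\psi\equiv1$. ∎

## C Proofs for results in Section 4

**Proof of Theorem 4.** Let $Lg=g(1)-g(0)$ and $F_j=\langle w_{\nu_0,\varepsilon_j},\cdot\rangle_{\nu_0}$, with $F_{-1}=0$. By (1), $\mathbb E(\xi_j\mid X)=F_jy_X$. By (7), $\|F_j-L\|\le\Omega(\varepsilon_j)$. Since $\Omega(2\varepsilon)\le2\Omega(\varepsilon)$ and $\|L\|\lesssim\Omega(1)$, we have $\|F_j-F_{j-1}\|\lesssim\Omega(\varepsilon_j)$ for all $j\ge0$.

By Assumption 5, the regression of $\xi_j-\xi_{j-1}$ on $V$ has Hölder norm $O\{\Omega(\varepsilon_j)\}$. By (7) and the density bounds on $\mathcal N$, its conditional second moment is $O\{\Omega(\varepsilon_j)^2/\varepsilon_j^2\}$. Lemma 2 bounds the error of the $j$th fit by a constant times
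$$
\Omega(\varepsilon_j)\big\{h_j^\gamma+(n\varepsilon_j^2h_j^d)^{-1/2}\big\}=2\,\Omega(\varepsilon_j)(n\varepsilon_j^2)^{-\gamma/(2\gamma+d)}.
$$
The regression functions sum to $\mathbb E(F_Jy_X\mid V=v)$, which is within $O\{\Omega(\varepsilon_J)\}$ of $\tau(v)$. As $n\varepsilon_J^2\asymp1$, this remainder has the same order as the last error term. By Corollary 1, the risk is at most a constant times
$$
n^{-\gamma/(2\gamma+d)}\sum_{j=0}^J(j+1)^3\,2^{-j\{\omega-2\gamma/(2\gamma+d)\}}.
$$
If $\omega>2\gamma/(2\gamma+d)$, the sum is bounded. Otherwise the whole expression is $O(n^{-\omega/2}\log^4n)$.

For the lower bound $n^{-\gamma/(2\gamma+d)}$, take $X$ uniform, $Z\sim\nu_0$, $\pi(x,z)=z$, $U\equiv0$, and Bernoulli outcomes with $\mu_0=\frac12$. Compare $\mu_1=\frac12$ with $\mu_1=\frac12+c_1h^\gamma\psi(V)$, where $\psi$ is a smooth bump of width $h=n^{-1/(2\gamma+d)}$ at $v$. For small $c_1$, both laws lie in $\mathcal P$ and satisfy Assumption 5. The $\chi^2$ divergence between the samples is $O(c_1^2)$, so Le Cam's inequality applies.

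For the other lower bound, repeat the lower bound argument of Theorem 3 with $\varepsilon=n^{-1/2}$ and $\psi\equiv1$. The types depend only on the last coordinate of $X$, which is not in $V$. So $\mathbb E(Fy_X\mid V=v)$ is constant in $v$. For small $c_0$, the proof of Theorem 1(a) gives $\|y_x-\frac12\|_{\mathcal H}\le\frac12$, and Assumption 5 holds. The risk is thus at least a constant times $\Omega(n^{-1/2})(\log n)^{-5}\gtrsim n^{-\omega/2}(\log n)^{-7}$. ∎
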